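# A Short Proof of Posterior Concentration for Neural Posterior Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural posterior estimation (NPE) approximates an intractable posterior by a conditional density fitted to model simulations. Frazier, Kelly, Drovandi and Warne (2024) showed that its concentration rate is the sum of a statistical error and a training error. We give a short, self-contained proof of this theorem under the same assumptions, with an explicit bound on the remaining posterior mass. The proof compares NPE with one non-random approximate Bayesian computation (ABC) posterior, which is a ratio of two probabilities and can be bounded in a line. It needs no concentration theorem for the exact posterior at the observed data and no lower bound on a random normalizing constant. The same comparison also handles regular models with a fixed prior, which the original assumptions exclude.

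## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, Bayesian inference is often based on a vector of summary statistics. ABC keeps the simulated parameters whose summaries fall near the observed ones. NPE (Papamakarios and Murray, 2016) fits a conditional density to all the simulations and evaluates it at the observed summaries.

The main theorem of Frazier et al. (2024, Theorem 1; hereafter FKDW) gives a concentration rate for NPE. Its proof rests on Pinsker's inequality and three lemmas. One bounds the random denominator of Bayes' formula from below with high probability. A second truncates the numerator and deduces that the exact posterior concentrates at the observed summaries, in the manner of Marin et al. (2014). A third transfers this conclusion to NPE. We know of no other proof. The later consistency theorems of Zhu and Zhang (2026) and Wieck-Sosa and Shalizi (2026) concern neighborhoods of fixed radius, under different assumptions.

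Our first contribution is a proof in which the exact posterior is never evaluated at the observed data. We average it over a small deterministic ball around the limit of the summaries. The averaging cancels the denominator of Bayes' formula and leaves an ABC posterior. The mass that this posterior gives to a set is at most the prior mass of the set divided by the acceptance probability, and this crude bound suffices.

Our second contribution is to show that the method does not depend on the restrictive features of the FKDW assumptions. The same lemma yields the same rate in regular models.

Several ideas used here have precedents. The passage through the limiting summary and the ratio of prior masses both appear in FKDW. Dolera et al. (2023) use Wasserstein continuity of the posterior to reduce concentration to a deterministic problem, which they solve by Laplace's method. Comparing a posterior with its local average is the basis of ABC bias calculations (see, e.g., Barber et al., 2015), and Kelly et al. (2026) use a related comparison to bound the amortization gap of NPE. Bounding an ABC posterior through its acceptance probability is standard (see, e.g., Frazier et al., 2018). What we add is the observation that this bound can replace the posterior concentration argument in FKDW.

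Section 2 illustrates the idea and Section 3 fixes notation. Section 4 states the results, and Section 5 concludes. The complete proof of the FKDW theorem consists of Lemma 1 and the proof of Theorem 1, both in Appendix B.

## 2 Motivating Example

Let $\theta\sim\mathcal N(0,1)$ and $S\mid\theta\sim\mathcal N(\theta,1/n)$, and suppose we observe $S_n\sim\mathcal N(b_0,1/n)$. Given $S=s$, the posterior is $\mathcal N\{a_ns,1/(n+1)\}$, where $a_n=n/(n+1)$. Consider an NPE that estimates the slope $a_n$ by $\widehat a$.

The NPE at $S_n$ is the NPE at $b_0$ shifted by $\widehat a(S_n-b_0)$. Training makes the NPE at $b_0$ close to the posterior at $b_0$. That posterior differs by a shift of at most $K/\sqrt n$ from the posterior at any $s$ with $|s-b_0|\le K/\sqrt n$. Averaging over these $s$ gives the law of $\theta$ conditional on the event $|S-b_0|\le K/\sqrt n$.

To show that the NPE concentrates, it is therefore enough to study the prior conditioned on one event of positive probability. Lemma 1 makes this reduction in general.

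## 3 Setup: Neural Posterior Estimation

The observed summary $S_n\in\mathcal S\subseteq\mathbb R^{d_s}$ has law $F_0^{(n)}$ and density $f_0^{(n)}$. Under the parameter $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$, a simulated summary has law $G_n(\cdot\mid\theta)$, density $g_n(\cdot\mid\theta)$ and mean $b_n(\theta)$. The prior $P$ has density $p$. Write $\mathbb P_n$ for the joint law of $(\theta,S)\sim p(\theta)g_n(S\mid\theta)$. The partial posterior $\Pi(\cdot\mid s)$, with density $\pi(\cdot\mid s)$, is the conditional law of $\theta$ given $S=s$.

The training sample consists of $N$ independent draws $(\theta^i,S^i)$ from $\mathbb P_n$, generated independently of $S_n$. NPE maximizes a possibly weighted sum of the terms $\log q(\theta^i\mid S^i)$ over a class $\mathcal Q$ of conditional densities. We denote the fitted density by $\widehat q_N$ and its law by $\widehat Q_N$. The expectation $\mathbb E$ is over both the training sample and $S_n$.

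For a constant $K>0$, define
$$
B_n=\{s\in\mathcal S:\|s-b_0\|\le K/\nu_n\},\qquad
\Pi_{\rm ABC}(\cdot)=\mathbb P_n(\theta\in\cdot\mid S\in B_n),
$$
where $b_0$ and $\nu_n$ are the limit and the rate in Assumption 1 below. The measure $\Pi_{\rm ABC}$ is not random.

All sets and functions are taken to be measurable. Constants, including $C$ and those implicit in $\lesssim$, do not depend on $n$ or $N$. We write $\mathrm{KLD}(\Pi\|Q)=\int\pi\log(\pi/q)$.

## 4 Neural Posterior Estimation

### 4.1 Statistical Guarantees for NPE

Fix any loss $L:\mathcal S\times\mathcal S\to\mathbb R_+$, a constant $M>0$, and a positive sequence $\epsilon_n\to0$ with $\nu_n\epsilon_n\to\infty$. Put
$$
\mathrm d(\theta,\theta_0)=L\{b_n(\theta),b_0\},\qquad
\Theta_n=\{\theta:\mathrm d(\theta,\theta_0)\le M\epsilon_n\}.
$$
The following are the assumptions of FKDW, in their order.

**Assumption 1.** For some $b_0$, $V$ and $\nu_n\to\infty$, we have $\nu_n(S_n-b_0)\Rightarrow\mathcal N(0,V)$. There are $\alpha\ge d_s+1$ and $x_0>0$ such that
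$$F_0^{(n)}(\nu_n\|S_n-b_0\|>x)\le Cx^{-\alpha}\qquad(0<x<\nu_nx_0).$$

**Assumption 2.** For some $P$-integrable function $C(\theta)$,
$$G_n\{\nu_n\|S-b_n(\theta)\|>x\mid\theta\}\le C(\theta)x^{-\alpha}\qquad(0<x\le\nu_nx_0).$$

**Assumption 3.** We have $\inf_\theta\|b_n(\theta)-b_0\|\to0$. For each $\eta>0$ there are $\delta>0$ and sets $\mathcal E_n$, with $F_0^{(n)}(\mathcal E_n^c)<\eta$, such that
$$g_n(s\mid\theta)\ge\delta f_0^{(n)}(s)\quad\text{whenever } s\in\mathcal E_n\text{ and }\mathrm d(\theta,\theta_0)\le\eta.$$

**Assumption 4.** For some $d$ and $\tau\ge d+1$, we have $P(\Theta_n^c)\lesssim(M\epsilon_n)^\tau$ and $P(\Theta_n)\gtrsim(M\epsilon_n)^d$.

**Assumption 5.** There is a nonnegative sequence $\gamma_N\to0$ with
$$\mathbb E\,\mathrm{KLD}\{\Pi(\cdot\mid b_0)\|\widehat Q_N(\cdot\mid b_0)\}\le\gamma_N^2.$$

**Assumption 6.** There are $\rho>0$ and a function $\Lambda$ of the training sample, with $\mathbb E\Lambda\le C$, such that for both $r=\pi$ and $r=\widehat q_N$,
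$$\int|r(\theta\mid s)-r(\theta\mid s')|\,\mathrm d\theta\le\Lambda\|s-s'\|$$
whenever $s$ and $s'$ lie within distance $\rho$ of $b_0$.

By decreasing $\rho$ and increasing $\Lambda$, we may assume that $\rho\le x_0$ and $\Lambda\ge1/\rho$.

*Remark 1.* We have made two conventions of FKDW explicit. First, their main text leaves $\mathrm d$ unspecified, while their Appendix E.1 writes $\Theta_n$ in terms of $L$, as above, and applies Assumptions 3 and 4 to that set. Some link between $\mathrm d$ and $L$ is necessary, since otherwise one could take $L\equiv1$ in (2) below. Our proof of (1) uses no property of $\mathrm d$, so (1) also holds for any other choice. Second, the bound on $\mathbb E\Lambda$ is uniform in $n$ and $N$, as it is in their proof.

**Theorem 1.** *Under Assumptions 1 and 3–6, for all sufficiently large $n$,*
$$
\mathbb E\,\widehat Q_N(\Theta_n^c\mid S_n)\le C\epsilon_n+2\gamma_N^2. \tag{1}
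$$
*In particular, for every positive sequence $M_n\to\infty$,*
$$
\mathbb E\,\widehat Q_N\big[L\{b_n(\theta),b_0\}>M_n(\epsilon_n+\gamma_N)\mid S_n\big]\to0
\qquad(n,N\to\infty). \tag{2}
$$

Statement (2) is Theorem 1 of FKDW. As there, the relative growth of $n$ and $N$ is unrestricted. The bound (1) improves on the bound of order $M_n(\epsilon_n+\gamma_N)$ with which their proof ends.

*Remark 2.* The proof uses neither Assumption 2 nor the Gaussian limit, and it uses Assumption 3 only at $\eta=1/2$. It also avoids two delicate steps of the original argument. FKDW apply Assumption 3 at $\eta=\epsilon_n$, where $\delta$ need not stay away from zero. They also use the second moment of $S_n$, which the restricted tail bound in Assumption 1 does not control.

*Remark 3.* Corollary 2 of FKDW replaces Assumption 5 by a bound $\gamma_N$ on the expected Hellinger distance $\mathrm d_{\rm H}$. Our proof covers this version too. The left side of (5) below equals $2\mathrm d_{\rm H}^2\le2\mathrm d_{\rm H}$, so (1) holds with $4\gamma_N$ in place of $2\gamma_N^2$.

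### 4.2 The Impact of the Assumptions on NPE

The hypotheses of FKDW can all be satisfied (see Appendix A), but they are restrictive. Assumption 4 forces $P(\Theta_n)\to1$, so the prior already concentrates on the target set. For a fixed prior density this is impossible if $\mathrm d$ is the Euclidean distance on $\Theta$. In the example of Section 2, Assumptions 3, 4 and 6 all fail.

The comparison with ABC does not need these restrictions. Write $D_n(\theta)=\|b_n(\theta)-b_0\|$. We drop Assumption 3, replace Assumption 4 by a prior mass condition of the type used by Marin et al. (2014), and weaken Assumption 6 in the spirit of Dolera et al. (2023).

**Assumption 4′.** There are $d\in(0,\alpha)$, $t_0\in(0,x_0]$ and $C_0<\infty$ such that, for all large $n$, we have $C(\theta)\le C_0$ on $\{D_n\le t_0\}$ and
$$t^d\lesssim P(D_n\le t)\lesssim t^d\quad\text{uniformly over }1/\nu_n\le t\le t_0.$$

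**Assumption 6′.** Assumption 6 holds with its left side replaced by
$$\sup_\phi\Big|\int\phi\{b_n(\theta)\}\{r(\theta\mid s)-r(\theta\mid s')\}\,\mathrm d\theta\Big|,$$
where $\phi$ ranges over the 1-Lipschitz functions from $\mathbb R^{d_s}$ to $[0,1]$.

**Theorem 2.** *Under Assumptions 1, 2, 4′, 5 and 6′, if $\epsilon_n\to0$ and $\nu_n\epsilon_n\to\infty$, then*
$$\mathbb E\,\widehat Q_N\{\|b_n(\theta)-b_0\|>\epsilon_n\mid S_n\}\to0\qquad(n,N\to\infty).$$

These assumptions hold in the example of Section 2. Theorem 2 plays no part in the proof of Theorem 1.

## 5 Discussion

Both theorems come from one inequality: up to training and smoothness errors, the NPE expectation of a function with values in $[0,1]$ is at most twice its ABC expectation. The conditions on the prior and the simulator enter only through the non-random ABC term.

As in FKDW, the accuracy of training and the smoothness of the fitted density are assumed. Verifying them for particular neural architectures is a separate problem. We have not addressed the Bernstein–von Mises or neural likelihood results of that paper.

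## Appendix A. Further Details for the Gaussian Examples

In both examples $L$ is the absolute difference and $\nu_n=\sqrt n$. Assumptions 1 and 2 hold with $\alpha=2$ and $C(\theta)=1$, by Chebyshev's inequality.

**A model satisfying Assumptions 1–6.** Let $\theta$ be uniform on $[-1,1]$, with $S\mid\theta\sim\mathcal N(\theta/n,1/n)$, $S_n\sim\mathcal N(0,1/n)$ and $\mathcal Q=\{\pi\}$. Assumption 5 is immediate. Assumption 4 holds with $d=0$, because $\Theta_n=\Theta$ for large $n$. The ratio $g_n(s\mid\theta)/f_0^{(n)}(s)=\exp\{s\theta-\theta^2/(2n)\}$ is uniformly bounded away from zero for $s$ in a bounded set, which gives Assumption 3. Finally, $|\partial_s\pi(\theta\mid s)|\le2\pi(\theta\mid s)$, which gives Assumption 6.

**The model of Section 2.** Here $b_n(\theta)=\theta$. Assumption 3 fails because its consequence (6) is false for every fixed $\theta\ne b_0$. Assumption 4 fails because $P(\Theta_n)\to0$. Assumption 6 fails because moving $s$ by $n^{-1/2}$ changes the posterior by an amount bounded away from zero in total variation.

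Assumption 4′ holds with $d=1$. Take $\mathcal Q$ to be the family $\mathcal N\{as,1/(n+1)\}$, $a\in\mathbb R$, with unweighted training and $N\ge3$. Put $T=\sum_i(S^i)^2$, so that $\widehat a=\sum_iS^i\theta^i/T$. Then $a_nT\sim\chi^2_N$ and, given the $S^i$, the estimator $\widehat a$ is normal with mean $a_n$ and variance $1/\{(n+1)T\}$. Hence
$$
\mathbb E\,\mathrm{KLD}\{\Pi(\cdot\mid b_0)\|\widehat Q_N(\cdot\mid b_0)\}
=\frac{(n+1)b_0^2}{2}\,\mathbb E(\widehat a-a_n)^2=\frac{a_nb_0^2}{2(N-2)},
$$
which gives Assumption 5. Changing $s$ only translates the two posteriors. Assumption 6′ therefore holds with $\Lambda=1+|\widehat a|$, whose mean is at most 3.

## Appendix B. Proofs of Technical Results

### B.1 Lemmas

One lemma is needed. It bounds NPE by ABC.

**Lemma 1.** *Suppose that Assumptions 1 and 5 hold, that $0<\rho\le x_0$, and that $\mathbb P_n(S\in B_n)>0$. For a non-random $h:\Theta\to[0,1]$, put*
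$$u(s)=\int h\,\mathrm d\Pi(\cdot\mid s),\qquad \widehat u(s)=\int h\,\mathrm d\widehat Q_N(\cdot\mid s).$$
*Let $H\ge1/\rho$ be a function of the training sample such that*
$$
\max\{|u(s)-u(b_0)|,\ |\widehat u(s)-\widehat u(b_0)|\}\le H\|s-b_0\|
\quad\text{for }\|s-b_0\|\le\rho. \tag{3}
$$
*Then, with $C$ depending only on $K$ and the constants in Assumption 1,*
$$
\mathbb E\,\widehat u(S_n)\le2\int h\,\mathrm d\Pi_{\rm ABC}+2\gamma_N^2+\frac{C\,\mathbb EH}{\nu_n}. \tag{4}
$$

*Proof.* Write $\pi$ and $q$ for the exact and fitted densities at $b_0$. The inequality $1-x\le-\log x$ gives the classical bound
$$
\int(\sqrt q-\sqrt\pi)^2=2\int_{\pi>0}\pi\big(1-\sqrt{q/\pi}\big)\le\int\pi\log(\pi/q)=:\kappa. \tag{5}
$$
Since $q\le2\pi+2(\sqrt q-\sqrt\pi)^2$, it follows that $\widehat u(b_0)\le2u(b_0)+2\kappa$.

Let $\Delta(s)=\min\{\rho,\|s-b_0\|\}$. Because $u$ and $\widehat u$ take values in $[0,1]$ and $H\rho\ge1$, the left side of (3) is at most $H\Delta(s)$ for every $s$. So for each $s\in B_n$,
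$$
\widehat u(S_n)\le\widehat u(b_0)+H\Delta(S_n)\le2u(s)+2\kappa+H\{\Delta(S_n)+2K/\nu_n\}.
$$
Average over $s\sim\mathbb P_n(S\in\cdot\mid S\in B_n)$. By the tower property, $u(s)$ averages to $\int h\,\mathrm d\Pi_{\rm ABC}$. Taking expectations now gives (4), because $\mathbb E\kappa\le\gamma_N^2$, the variable $H$ is independent of $S_n$, and, as $\alpha>1$,
$$
\mathbb E\Delta(S_n)=\int_0^\rho F_0^{(n)}(\|S_n-b_0\|>t)\,\mathrm dt
\le\frac1{\nu_n}\int_0^\infty\min\{1,Cx^{-\alpha}\}\,\mathrm dx\lesssim\frac1{\nu_n}.\qquad\square
$$

### B.2 Proofs of Main Results

*Proof of Theorem 1.* By Assumption 1, we can fix $K$ so that $F_0^{(n)}(B_n)\ge3/4$ for large $n$. Assumption 3 with $\eta=1/2$ then gives
$$
G_n(B_n\mid\theta)\ge\delta F_0^{(n)}(B_n\cap\mathcal E_n)\ge\delta/4
\quad\text{whenever }\mathrm d(\theta,\theta_0)\le1/2. \tag{6}
$$
Once $M\epsilon_n\le1/2$, this applies to every $\theta\in\Theta_n$. By Assumption 4,
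$$
\Pi_{\rm ABC}(\Theta_n^c)\le\frac{P(\Theta_n^c)}{\mathbb P_n(S\in B_n)}
\le\frac{4P(\Theta_n^c)}{\delta P(\Theta_n)}\lesssim(M\epsilon_n)^{\tau-d}\le M\epsilon_n.
$$
Assumption 6 lets us apply Lemma 1 with $h=1_{\Theta_n^c}$ and $H=\Lambda$. Since $1/\nu_n\lesssim\epsilon_n$, this proves (1). The set in (2) is contained in $\Theta_n^c$ as soon as $M_n\ge M$, so (2) follows. $\square$

*Proof of Theorem 2.* We bound the ABC term by a tail calculation of the kind used in Marin et al. (2014) and Frazier et al. (2018). Throughout, $n$ is large.

Fix $K\ge2$ with $C_0(K/2)^{-\alpha}\le1/2$. If $D_n(\theta)\le K/(2\nu_n)$, Assumption 2 gives $G_n(B_n\mid\theta)\ge1/2$. Hence $\mathbb P_n(S\in B_n)\gtrsim\nu_n^{-d}$, by Assumption 4′.

Put $t_n=(\epsilon_n/\nu_n)^{1/2}$. Then $\nu_nt_n\to\infty$ and $t_n/\epsilon_n\to0$, so that $2K/\nu_n\le t_n\le t_0$. If $D_n(\theta)>t_n$ and $S\in B_n$, then $\|S-b_n(\theta)\|>D_n(\theta)/2$. Assumption 2 therefore gives
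$$
G_n(B_n\mid\theta)\le
\begin{cases}
C_0\{\nu_nD_n(\theta)/2\}^{-\alpha},& t_n<D_n(\theta)\le t_0,\\
C(\theta)(\nu_nt_0/2)^{-\alpha},& D_n(\theta)>t_0.
\end{cases}
$$
The bound $P(D_n\le v)\lesssim v^d$ extends to $v>t_0$, since probabilities are at most one. Integrating over the prior and using $D^{-\alpha}=\alpha\int_D^\infty v^{-\alpha-1}\,\mathrm dv$, we obtain
$$
\Pi_{\rm ABC}(D_n>t_n)\lesssim\nu_n^{d-\alpha}\Big\{1+\int_{t_n}^\infty v^{-\alpha-1}P(D_n\le v)\,\mathrm dv\Big\}
\lesssim(\nu_nt_n)^{d-\alpha}.
$$

Now take $h=\min\{1,D_n/\epsilon_n\}$. Assumption 6′, applied to $\phi(b)=\min\{\epsilon_n,\|b-b_0\|\}$, gives (3) with $H=\Lambda/\epsilon_n$. Since
$$1\{D_n>\epsilon_n\}\le h\le t_n/\epsilon_n+1\{D_n>t_n\},$$
Lemma 1 yields
$$
\mathbb E\,\widehat Q_N(D_n>\epsilon_n\mid S_n)\lesssim
\frac{t_n}{\epsilon_n}+(\nu_nt_n)^{d-\alpha}+\gamma_N^2+\frac1{\nu_n\epsilon_n}\to0.\qquad\square
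$$
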